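# Spurious Cycles: How to Rule Them Out in Gaussian Series with Unknown Trends and Breaks

Claude

*Autonomous unpublished manuscript*

**Abstract:** Filtering a random walk produces a cycle, and boosting the HP filter does not prevent this. We show that data can nevertheless establish that a cycle is real, in the sense that the pseudo-spectrum rises somewhere with frequency. The series is a Gaussian integrated process with unrestricted pseudo-spectral density, plus a piecewise polynomial drift. Only upper bounds on the order of integration, the degree and the number of breaks are given. A test based on boosted band-pass filters controls its level in finite samples. For narrow peaks and troughs of any fixed shape, under bounds on the surrounding spectrum and the number of breaks, it asymptotically attains the minimax detection boundary of the problem with no trend, including the constant. For a peak and trough of comparable frequency and strength, the number of possibly endogenous breaks it tolerates is optimal up to logarithms. The test yields a filter that, with prescribed probability, reports no cycle when there is none.

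> *The summation of random causes as the source of cyclic processes.* Slutsky (1937), title

> *... spurious dynamic relations that have no basis in the underlying data-generating process.* Hamilton (2018)

## 1 Introduction

Most business cycle facts are computed from detrended data. Since Slutsky (1937) it has been understood that linear operations can create oscillations that the original process lacks. Nelson and Kang (1981) showed this for trend regression, and Harvey and Jaeger (1993) and Cogley and Nason (1995) for the Hodrick–Prescott (HP) filter. It is the first of Hamilton's (2018) objections to that filter.

Phillips and Shi (2021, hereafter PS) proposed applying the HP filter repeatedly to its own residual. They developed consistency theory for this boosted filter under stochastic trends, polynomial drifts and structural breaks, and argued that the objection lapses once the trend is consistently estimated. Mei, Phillips and Shi (2022) and Biswas, Sabzikar and Phillips (2022) extended the theory to other trends.

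Consistency there is measured on the scale of the trend, and leaves the shape of the residual open. Apart from end effects, $m$ passes with smoothing parameter $\lambda$ turn a random walk into a series with spectrum proportional to

$$\frac1y\Big(\frac{\lambda y^2}{1+\lambda y^2}\Big)^{2m},\qquad y=2-2\cos\omega .$$

This has an interior peak, at $\lambda y^2=4m-1$, whenever $4m-1<16\lambda$. For $\lambda=1600$ the period is about 30 quarters when $m=1$ and 17 quarters when $m=7$. Boosting only moves the spurious cycle.

The present paper takes up the underlying question. Can an investigator who is as agnostic about the trend as PS establish that a cycle is real, and at what cost?

We say that a process has *no cycle* if its pseudo-spectrum is nonincreasing, the typical shape of Granger (1966). Testing this hypothesis meets three obstacles. Without quantitative smoothness assumptions, there is no useful confidence interval for the spectrum at a point (Faust, 1999; Pötscher, 2002). A trend of unknown strength leaks into all frequencies, while differencing tilts the spectrum upward. And a sequence of breaks can imitate an oscillation.

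We obtain four results for Gaussian series.

1. Given upper bounds on the order of integration, the drift degree and the number $K$ of breaks, there is a test with finite-sample level $\alpha$ over the whole null. No smoothness, boundedness or mixing condition is needed. The breaks may have any size and may depend on the shocks.
2. The unknown trend has no first-order cost. Consider a narrow trough followed by a narrow peak, each described by a frequency $\mu$, a width $b$ and a Kullback–Leibler information $\mathcal I$. Under bounds on the surrounding spectrum and on $K$, the test detects the cycle once both have $\mathcal I\ge\log(\mu/b)+\varepsilon\log n$, where $n$ is the sample size. When both have $\mathcal I\le\log(\mu/b)-\varepsilon\log n$, no test does so uniformly, even in the absence of any trend.
3. The bound on $K$ is $\sqrt{n\mu\mathcal I}$ up to logarithms. It cannot be improved beyond logarithms when the two features have comparable frequency and information.
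4. The test defines a filter whose output is zero with probability at least $1-\alpha$ under the null. For a fixed positive continuous pseudo-spectrum that is nonincreasing near the origin, with $\alpha=1/\log n$ and fewer than $n/(\log n)^{14}$ breaks, the output converges to the optimal estimate of the smallest cycle compatible with that spectrum.

The contribution is theoretical. The level guarantee covers any choice of filters satisfying simple conditions. The particular choice used for the limit theory is not tuned, and needs far longer series than macroeconomics provides.

We end this introduction with the related literature. First, tests for hidden sinusoids go back to Fisher (1929), and Juditsky and Nemirovski (2015) give near-optimal tests in white noise. For business cycles, Beaudry, Galizia and Portier (2020) assess a spectral peak against autoregressive benchmarks, Kang and Marmer (2020) study long cycles in an autoregressive model, and Hall and Thomson (2022) analyze the transfer function of the boosted filter.

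Second, the closest nonparametric work is by Davies and Kovac (2004), who estimate spectral densities with few peaks, and Dümbgen and Spokoiny (2001), who obtain sharp multiscale tests of monotonicity in the white noise model. We borrow the multiscale calibration from the latter and the idea of one-sided inference from Donoho (1988). The known equivalence between spectral estimation and white noise (Golubev, Nussbaum and Zhou, 2010) requires smooth spectra bounded above and below, so it does not cover our null. Leakage control follows the tapering literature (Dahlhaus, 1988; Velasco, 1999), and the treatment of breaks draws on Huber (1964) and Kleiner, Martin and Thomson (1979). We know of no earlier test that combines validity over this null with optimal power, even without breaks.

Section 2 presents the test, its limit theory and the filter. Section 3 concludes. Proofs are in Appendix A.

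## 2 The Boosted Cycle Test

### 2.1 The Model

The observations are $x_t=g_t+z_t$ for $t=1,\dots,n$. Write $L$ for the lag operator and $\Delta=1-L$. The investigator specifies integers $d\ge1$ and $K\ge0$.

**Assumption 1.** $(\Delta^dz_t:d<t\le n)$ is a stretch of a zero-mean stationary Gaussian sequence with finite variance $\sigma^2$ and lag-$h$ autocovariance
$$\frac1{2\pi}\int_{-\pi}^{\pi}e^{ih\omega}\,|1-e^{i\omega}|^{2d}f(\omega)\,d\omega .$$

**Assumption 2.** The dates can be divided into at most $K+1$ intervals, on each of which $g_t$ is a polynomial of degree less than $d$. The break dates and coefficients may be random and may depend on $z$.

The even function $f\ge0$ is the pseudo-spectrum. White noise of variance $v$ has $f\equiv v$. Both assumptions remain true, with the same $f$, when $d$ is increased. The null hypothesis is

$$\mathcal H_0:\quad f\text{ is nonincreasing on }(0,\pi).$$

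It contains random walks, integrated and fractionally integrated white noise of order up to $d$, stationary first-order autoregressions with a positive root, and independent sums of these. In particular it contains the model for which the HP filter is optimal. A transitory component that produces no rise in the spectrum is not counted as a cycle.

### 2.2 The Testing Algorithm

A *design* at level $\alpha\in(0,1)$ has three parts.

* There are $J$ closed intervals $Z\subset(0,\pi]$, called *zones*. Each has a nonzero symmetric filter $H(L)$ with $\ell$ leads and lags, whose transfer function satisfies, for a known $\kappa$,
$$|H|\le1,\qquad |H(\omega)|\le\kappa|1-e^{i\omega}|^d\quad\text{for }\omega\in[0,\pi]\setminus Z. \tag{1}$$
* There is a stretch of $N$ consecutive dates at which all the filters can be computed, with $8K\ell\le N$ for every zone.
* Each zone has finitely many *templates* $\theta=(\theta_j)$, indexed by the frequencies $\omega_j=2\pi j/N\in(0,\pi)$. A peak template has all $\theta_j\ge1$, and a trough template has all $\theta_j\in(0,1]$. Templates carry weights $p_\theta>0$, whose sum over all zones is at most $\alpha/4$.

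Put $\beta=\alpha/(18J)$ and $\hat\sigma=\beta^{-1}\operatorname{med}_t|\Delta^dx_t|$, using the lower median. The following steps are carried out in each zone.

**Step 1 (filter and clip).** Compute $w=H(L)x$ on the stretch, and set
$$T=\beta^{-1}\sqrt{2\log(2N/\beta)}\;\operatorname{med}_t|w_t|,\qquad \Lambda=4K\ell T .$$
Let $\tilde w$ be $w$ with its entries clipped to $[-T,T]$.

**Step 2 (match templates).** For $y\in\mathbb R^N$ let $\hat y_j=N^{-1/2}\sum_ty_te^{-it\omega_j}$. With $a_j=|1-1/\theta_j|$, define the weighted periodogram and its robust version by
$$Q_\theta(y)=\sum_ja_j|\hat y_j|^2=y'My,\qquad q_\theta(y)=\inf_{e\in\mathbb R^N}\{Q_\theta(y-e)+2\tau_\theta\|e\|_1\}.$$
Here $M$ is real and symmetric, and $\tau_\theta=N^{-1/2}\|a\|_2\log^2(2n/p_\theta)$.

**Step 3 (bound the spectrum).** Let $\Gamma$ be the $N\times N$ covariance matrix for the spectrum $H^2\mathbf 1_{\pm Z}$. For $v>0$ consider
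$$q_\theta(\tilde w/\sqrt v)-2\tau_\theta\Lambda/\sqrt v>\sum_j\log\theta_j+\log(1/p_\theta), \tag{2}$$
$$q_\theta(\tilde w/\sqrt v)+2\tau_\theta\Lambda/\sqrt v<\tfrac12\log\det(I+2M\Gamma)-\log(1/p_\theta), \tag{3}$$
and define, with $\sup\emptyset=0$ and $\inf\emptyset=\infty$,
$$P_Z=\sup\{v:\text{(2) holds for some peak template}\}-N\kappa^2\hat\sigma^2,$$
$$V_Z=\inf\{v:\text{(3) holds for some trough template}\}.$$

Write $Z\prec Z'$ if $\max Z\le\min Z'$. **The test rejects $\mathcal H_0$ if $V_Z<P_{Z'}$ for some $Z\prec Z'$.** It involves no search over break dates.

**Theorem 1.** *Under Assumptions 1 and 2, for every $n$ and every design, with probability at least $1-\alpha$,*
$$\operatorname*{ess\,inf}_Zf\le V_Z\quad\text{and}\quad\operatorname*{ess\,sup}_Zf\ge P_Z\qquad\text{for all zones }Z. \tag{4}$$
*In particular, the test rejects with probability at most $\alpha$ under $\mathcal H_0$.*

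**Remarks**

**(i)** Statement (4) holds for every $f$. It avoids the impossibility results cited above because it only asserts that $f$ is low somewhere, or high somewhere, in a zone.

**(ii)** Suppose $f$ is continuous, $Z\prec Z'\prec Z''$ and $P_{Z'}>\max(V_Z,V_{Z''})$. On the event (4), $f$ has a local maximum inside the range spanned by these zones. The procedure therefore gives a lower confidence bound for the number of cycles, with simultaneous intervals for their periods.

**(iii)** Second moments alone would not express the intended null. A sinusoid with uniformly random frequency and phase has a flat spectrum, although each path oscillates exactly.

### 2.3 Asymptotic Theory

From now on $d=\lceil\log n\rceil\ge10$, so that any fixed order of integration and any fixed degree are eventually covered. We use the following design.

For $k\ge3$ put $\nu_k=\pi(1+1/d)^{-k}$ and $B_k=\nu_k/d$. The zone is $Z_k=[\nu_k-3B_k,\nu_k+3B_k]$, and its *core* is $[\nu_k-B_k,\nu_k+B_k]$. The base smoother is a repeated moving average of length $h=\lceil e\pi/B_k\rceil$, with gain
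$$G(\omega)=\Big(\frac{\sin(h\omega/2)}{h\sin(\omega/2)}\Big)^{4d^2}.$$
Let $R$ be the circular convolution of $G/\int_{-\pi}^{\pi} G$ with the indicator of $\pm[\nu_k-2B_k,\nu_k+2B_k]$. The filter is
$$H_k=R\,(1-G)^d,\qquad \ell_k=2d^2(d+1)(h-1),\qquad\kappa=e^{-2d^2}.$$
The factor $(1-G)^d$ is the boosting operation of PS. It removes the unit roots while leaving the gain in the core essentially flat.

Drop $\lfloor n/d\rfloor$ dates at each end of the sample, and keep the zones with $(K+1)\ell_k\le n/d$.

To define the templates, put $r=\lceil\sqrt d\,\rceil$. For $l=1,2,4,\dots$, divide the indices $j$ into *cells* $\{(i-1)l+1,\dots,il\}$. A template equals 1 outside $r$ consecutive cells whose frequencies lie in the core. On each of these cells it equals $1+\gamma$ (peak) or $1-\gamma>0$ (trough). Here $\gamma$ depends on the cell and is either 0 or an integer power of $1+1/d$ in $[1/n,n]$. The weight $\alpha/4$ is divided equally among zones, then among the values of $l$ that occur, then among templates.

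We now describe the alternatives. Fix $\eta\in(0,1)$ and a Riemann integrable *profile* $\psi:[0,1]\to[0,1]$ with positive integral, extended by zero. The frequency $\mu$, width $b$, height $\delta>0$ and level $v>0$ may depend on $n$, as may $f$, $g$ and $K$. We require
$$\mu\le\pi-\eta,\quad nb\to\infty,\quad b\le\frac{\mu}{(\log n)^2},\quad \delta\le\begin{cases}(\log n)^2&\text{for a peak,}\\1-\eta&\text{for a trough.}\end{cases} \tag{5}$$

We say that $f$ has a *peak*, respectively a *trough*, if on $[\mu,\mu+b]$
$$f(\omega)\ge v\Big[1+\delta\psi\Big(\frac{\omega-\mu}b\Big)\Big],\quad\text{respectively}\quad f(\omega)\le v\Big[1-\delta\psi\Big(\frac{\omega-\mu}b\Big)\Big].$$
With the corresponding sign, its *information* is
$$\mathcal I=\frac{nb}{2\pi}\int_0^1D(1\pm\delta\psi(y))\,dy,\qquad D(\theta)=\theta-1-\log\theta .$$

The only conditions on the rest of the spectrum are
$$f(\omega)\le v(1+\delta)/\eta\ \text{ for }\omega\le\pi,\ |\omega-\mu|\le\eta\mu,\qquad \sigma^2\le v\,e^{(\log n)^2}. \tag{6}$$
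The second holds for large $n$ whenever a difference of $z$ of fixed order is stationary with variance at most $n^Cv$.

**Theorem 2.** *Let Assumptions 1 and 2 hold and let $1/\log n\le\alpha<1$. Suppose $f$ has a peak or a trough satisfying (5), (6) and, for a fixed $\varepsilon>0$,*
$$\mathcal I\ge\log(\mu/b)+\varepsilon\log n,\qquad K+1\le\frac{\sqrt{n\mu\,\mathcal I}}{(\log n)^{11}} . \tag{7}$$
*Let $Z$ be the zone whose center is nearest to $\mu$. With probability tending to one, $P_Z>v$ in the case of a peak and $V_Z\le v$ in the case of a trough.*

*Consequently, if $f$ has such a trough at $\mu_1$ with level $v_1$, and such a peak at $\mu_2\ge(1+\eta)\mu_1$ with level $v_2\ge v_1$, the power of the test tends to one.*

The next two results concern the two conditions in (7). Take a trough ($i=1$) and a peak ($i=2$) with parameters satisfying (5), where $(1+\eta)^2\mu_1\le\mu_2$ and $(1+\eta)\mu_2\le\pi-\eta$. Consider stationary Gaussian series with $g=0$ and
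$$f(\omega)=1-\delta_1\psi_1\Big(\frac{|\omega|-\mu_1'}{b_1}\Big)+\delta_2\psi_2\Big(\frac{|\omega|-\mu_2'}{b_2}\Big),\qquad\mu_i'\in[\mu_i,(1+\eta)\mu_i]. \tag{8}$$
For large $n$, both features satisfy (6) with $v=1$.

**Theorem 3.** *Fix $\alpha$ and $\varepsilon>0$, and suppose $\mathcal I_i\le\log(\mu_i/b_i)-\varepsilon\log n$ for $i=1,2$. Any test with level $\alpha$ under standard Gaussian white noise has worst-case power at most $\alpha+o(1)$ over (8).*

**Theorem 4.** *Fix $\alpha$. Consider tests that have level $\alpha$ whenever $z$ is standard Gaussian white noise and Assumption 2 holds.*

*(a) If $K/\sqrt{n\mu_2(\mathcal I_1+\mathcal I_2)}\to\infty$, their power against (8) with $\mu_i'=\mu_i$ is at most $\alpha+o(1)$.*

*(b) Let $(\log n)^{22}/n\le\mu\le\pi-\eta$. Let $f=2+2\log n$ on $\pm[\mu,\mu+(\log n)/n]$ and $f=1$ elsewhere. If $K\ge\sqrt{n\mu}\,(\log n)^4$, their power against the stationary Gaussian series with this spectrum is at most $\alpha+o(1)$. This holds even if the level is required only for nonrandom $g$.*

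**Remarks**

**(i)** The tests in Theorem 3 may know that there is no trend, and may know the noise variance, profiles, heights and widths. The boosted test knows none of these. It reaches the same boundary for every fixed profile.

**(ii)** Take a rectangular trough and peak at fixed frequencies, with common width $b$ and a fixed ratio $\rho>1$ between their spectral values. Choosing $v$ to equalize the two informations gives the critical width
$$b\sim\frac{2\pi\log n}{n\,D\big(\log\rho/(\rho-1)\big)} .$$

**(iii)** PS emphasize irregular cycles, which correspond to broad spectral features. Suppose a trough and a peak of height $\delta\le1/2$ each cover a fixed fraction of an octave near $\mu$. Apply Theorem 2 to sub-bands of width of order $\mu/(\log n)^2$. Subject to (6) and the bound on $K$, they are detected when $n\mu\delta^2\ge(\log n)^3$. On a flat background they cannot be detected when $n\mu\delta^2\to0$, by (A8) below. For broad features the test is thus optimal up to logarithms, but we do not obtain the exact constant.

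**(iv)** The sample contains $n\mu/2\pi$ oscillations of frequency $\mu$. At the detection boundary, breaks therefore cost nothing until their number approaches the square root of the number of oscillations, whatever the width of the feature. The peak in Theorem 4(b) has $\mathcal I\asymp(\log n)^2$ at level $v=2$, so endogeneity of the breaks is not the only source of this threshold. Kotekal and Gao (2024) find a related square-root threshold for contaminated independent observations.

### 2.4 Extracting the Cycle

Let $f$ be continuous on $(0,\pi]$ and put $f_*(\omega)=\inf_{0<\omega'\le\omega}f(\omega')$. This is the largest nonincreasing function below $f$. In any decomposition of $z$ into a trend satisfying $\mathcal H_0$ and an independent cycle, the spectrum of the cycle is at least $f-f_*$.

We call the component with spectrum $f-f_*$ the *smallest cycle*, in the spirit of the canonical decomposition of Hillmer and Tiao (1982). Its Wiener–Kolmogorov estimate from the doubly infinite record of $z$ is $c^*_t=W(L)z_t$, where $W=1-f_*/f$.

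For $\omega\in(\nu_{k+1},\nu_k]$, with $Z_k$ a retained zone and $P_{Z_k}>0$, estimate this gain by
$$\widehat W(\omega)=\Big(1-\min_{Z\prec Z_k}V_Z\big/P_{Z_k}\Big)_+ .$$
Set $\widehat W=0$ elsewhere on $[0,\pi]$. The fitted cycle $\tilde c\in\mathbb R^N$ has Fourier coefficient at $\omega_j\in(\nu_{k+1},\nu_k]$ equal to $\widehat W(\omega_j)$ times that of the clipped series of zone $Z_k$. Its other coefficients in $[0,\pi]$ are zero.

**Theorem 5.** *Let Assumptions 1 and 2 hold.*

*(a) Under $\mathcal H_0$, $\tilde c=0$ with probability at least $1-\alpha$.*

*(b) Let $z$ be a fixed process on the integers whose differences of some fixed order are zero-mean stationary Gaussian with a spectral density. Suppose $f$ is positive and continuous on $(0,\pi]$ and nonincreasing on some $(0,\omega_0]$. If $\alpha=1/\log n$ and $K+1\le n/(\log n)^{14}$, then, summing over the stretch,*
$$N^{-1}\sum_t(\tilde c_t-c_t^*)^2\to_p0 .$$

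The convergence in (b) is on the scale of the cycle, with no normalization by the size of the trend.

## 3 Conclusion

For Gaussian series, the presence of a cycle can be established without a model for the trend. The level can be controlled in finite samples under integrated processes, polynomial drifts and structural breaks, the three mechanisms considered by PS. For narrow spectral features under the conditions of Theorem 2, this protection has no first-order cost in power.

The results bear on Hamilton's objections that detrending creates cycles and is inappropriate for a random walk. With probability at least $1-\alpha$, the filter of Section 2.4 assigns a Gaussian random walk entirely to the trend, and it does the same for every process in $\mathcal H_0$. The filter is two-sided, so objections to the use of future data still apply. Non-Gaussian errors and efficient designs for short samples remain open.

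## A Proofs

We use two published inequalities.

*Anderson (1955).* If $Y_1,Y_2$ are centered Gaussian vectors with covariances $\Sigma_1\preceq\Sigma_2$, and $\mathcal C$ is convex and symmetric about the origin, then $\Pr(Y_2\in\mathcal C)\le\Pr(Y_1\in\mathcal C)$.

*Marton (1986); see Boucheron, Lugosi and Massart (2013, Chapter 8).* Let $\mathsf Q$ be a product law on $k$ Euclidean factors. Any law $\mathsf P$ can be coupled with $\mathsf Q$ so that the expected number of factors that differ is at most $\sqrt{k\,\mathrm{KL}(\mathsf P\|\mathsf Q)/2}$.

### Proof of Theorem 1

The function $q_\theta$ is an infimal convolution of even convex functions, so it is even and convex. Moreover,
$$0\le q_\theta\le Q_\theta,\qquad|q_\theta(y)-q_\theta(y')|\le2\tau_\theta\|y-y'\|_1 . \tag{A1}$$
Since $Q_\theta(y-e)\ge Q_\theta(y)-2e'My$, we have $q_\theta(y)=Q_\theta(y)$ when $\|My\|_\infty\le\tau_\theta$.

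The matrix $M$ is circulant, with each $a_j/2$ appearing twice as an eigenvalue and the remaining eigenvalues zero. Thus $(M^2)_{tt}=\|a\|_2^2/(2N)$. For centered Gaussian $Y$ with covariance at most $cI$, a union bound gives
$$\Pr\{q_\theta(Y)\ne Q_\theta(Y)\}\le2N\exp\{-c^{-1}\log^4(2n/p_\theta)\}. \tag{A2}$$
This is at most $p_\theta$ when $c=1$.

**(i) Clipping.** By (1), $H$ vanishes to order $d$ at the origin. Hence $H(L)$ contains the factor $\Delta^d$, and $2\ell\ge d$. So $u=H(L)z$ is stationary Gaussian with spectrum $H^2f$. Call its variance $s^2$. Furthermore, $w_t=u_t$ except at the dates whose filter window straddles a break. There are at most $2K\ell\le N/4$ such dates.

If $\operatorname{med}|w_t|<\beta s$, at least $N/4$ dates have $|u_t|<\beta s$. The expected number of such dates is at most $N\beta$, so this event has probability at most $4\beta$. Also, $\|u\|_\infty>s\sqrt{2\log(2N/\beta)}$ has probability at most $\beta$. Outside these two events,
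$$\|u\|_\infty\le T,\qquad\tilde w_t=u_t\text{ except at at most }2K\ell\text{ dates},\qquad\|\tilde w-u\|_1\le\Lambda . \tag{A3}$$

The breaks affect at most $Kd\le(n-d)/4$ values of $\Delta^dx$. The same median argument gives $\hat\sigma\ge\sigma$ except with probability $4\beta$. Over all zones, these exceptions have total probability at most $(5J+4)\beta\le\alpha/2$.

For later use, the same counting argument with Chebyshev's inequality gives
$$\Pr\{\operatorname{med}|w_t|>Cs\}\le4/C^2,\qquad\Pr\{\hat\sigma>C\sigma/\beta\}\le4/C^2. \tag{A4}$$

**(ii) Peaks.** Let $f^+=\operatorname{ess\,sup}_Zf$, which we may assume finite. The part of $\operatorname{Cov}(u)$ due to frequencies in $\pm Z$ is at most $f^+I$. By (1), the rest has trace at most $N\kappa^2\sigma^2$. Hence
$$\operatorname{Cov}(u)\preceq v^+I,\qquad v^+=f^++N\kappa^2\sigma^2. \tag{A5}$$
For $Y\sim N(0,I)$ the $|\hat Y_j|^2$ are independent standard exponentials, so $Ee^{Q_\theta(Y)}=\prod_j\theta_j$. By the inequalities of Anderson and Markov,
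$$Q_\theta(u)\le v^+\Big\{\sum_j\log\theta_j+\log(1/p_\theta)\Big\}$$
except with probability $p_\theta$.

By (A1) and (A3), the left side of (2) is at most $Q_\theta(u)/v$. So, outside the exceptional events, (2) fails for every peak template and every $v\ge v^+$. Together with $\hat\sigma\ge\sigma$, this gives $P_Z\le f^+$.

**(iii) Troughs.** Let $f^-=\operatorname{ess\,inf}_Zf$, which we may assume positive. Then $\operatorname{Cov}(u)\succeq f^-\Gamma$, and $\Gamma\preceq I$.

For $Y\sim N(0,\Gamma)$ we have $Ee^{-Q_\theta(Y)}=\det(I+2M\Gamma)^{-1/2}$. By Markov's inequality and (A2), $q_\theta(Y)$ falls below the right side of (3) with probability at most $2p_\theta$. The sublevel sets of $q_\theta$ are convex and symmetric, so Anderson's inequality gives the same bound for $q_\theta(u/\sqrt{f^-})$.

For $v\le f^-$, the left side of (3) is at least $q_\theta(u/\sqrt v)\ge q_\theta(u/\sqrt{f^-})$, by (A1), (A3) and convexity. Hence $V_Z\ge f^-$ outside the exceptional events.

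The total exceptional probability is at most $\alpha/2+2\sum p_\theta\le\alpha$, which proves (4). Under $\mathcal H_0$, $Z\prec Z'$ implies $\operatorname{ess\,sup}_{Z'}f\le\operatorname{ess\,inf}_Zf$, so (4) excludes rejection. ∎

### Proof of Theorem 2

Constants may depend on $\eta$, $\psi$ and $\varepsilon$.

**(i) The design.** Fix a retained zone. The trigonometric polynomial $G$ has degree $D_0=2d^2(h-1)$, where $2D_0+1\le n$. It satisfies $0\le G\le1=G(0)$. Because $|\sin(\omega/2)|\ge|\omega|/\pi$, it also satisfies $G\le e^{-4d^2}$ for $B_k\le|\omega|\le\pi$.

Each Fourier coefficient of $G\ge0$ is bounded by its mean, so the mean is at least $1/n$. Hence $G/\int G$ has mass at most $ne^{-4d^2}$ outside $[-B_k,B_k]$. It follows that $0\le R\le1$, that $R\le ne^{-4d^2}$ off $\pm Z_k$, and that $R\ge1-ne^{-4d^2}$ on the core.

Bernstein's inequality gives $1-G(\omega)\le D_0|\omega|\le n|1-e^{i\omega}|$. Since $n^{d+1}e^{-4d^2}\le\kappa$, condition (1) holds. On the core, $H_k^2\ge1-1/n$. Also $8K\ell_k\le8n/d\le N$. So the construction is a design.

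Retained zones have $\nu_k\ge d/n$, so $J=O(d^2)$ and $\beta^{-1}=O(d^3)$. For given $l$, a template has at most $n\nu_k/l$ positions and $(Cd^2)^r=n^{o(1)}$ patterns of values. Therefore
$$\log(1/p_\theta)\le\log(n\nu_k/l)+o(\log n). \tag{A6}$$

By (5), $\mathcal I\le Cn\mu$. Then (7) gives $K+1\le Cn\mu/d^{11}$, and in particular $n\mu\ge d^{11}/C$. The zone $Z$ has $\ell=O(d^4/\mu)$, so for large $n$ it is retained, as are all zones of higher frequency. Thus $J\to\infty$, and (A3) holds in $Z$ with probability tending to one.

By (6), $N\kappa^2\sigma^2=o(v/n^2)$. Then (A5) gives $\operatorname{Cov}(u)\preceq Cv(1+\delta)I$.

**(ii) The template.** Put $n_b=nb/2\pi$ and $\zeta=\delta\sqrt{n_b}$. On the relevant ranges $D(1\pm y)\asymp y\min(y,1)$, so
$$\mathcal I\asymp n_b\,\delta\min(\delta,1),\qquad\zeta\le C\big(\sqrt{\mathcal I}+\mathcal I/\sqrt{n_b}\big). \tag{A7}$$
Since $\mathcal I\to\infty$, we have $\zeta=o(\mathcal I)$ and $n\delta\to\infty$.

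Let $l$ be the smallest of $1,2,4,\dots$ with $l\ge n_b/r$. Associate cell $i$ with the interval $(2\pi(i-1)l/N,\,2\pi il/N]$. Enlarge this interval by $2\pi\sqrt{n_b}/N$ on each side. Take the infimum of $\delta\psi((\omega-\mu)/b)$ over the enlarged interval and round it down to an admissible $\gamma$.

Nonzero values occur only in cells inside $[\mu,\mu+b]$. There are at most $r$ such cells, containing at most $n_b$ indices. Any $r$ consecutive cells span a range $O(b+r/n)=o(\mu/d)$, while $\mu$ is at distance of order $\mu/d$ from the ends of the core. So $\theta_j=1\pm\gamma_j$ is a template of $Z$. By (A6),
$$\log(1/p_\theta)\le\log(\mu/b)+o(\log n).$$

The values $\gamma/\delta$ form a step function $\psi_n\le\psi$ on $[0,1]$. Because $(l+\sqrt{n_b})/n_b\to0$ and $n\delta\to\infty$, it converges to $\psi$ at every interior continuity point, and hence in $L^1$. The derivative of $y\mapsto D(1\pm\delta y)$ on $[0,1]$ is $O(\delta\min(\delta,1))$, and $N/n\to1$. Therefore
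$$\sum_jD(\theta_j)=\mathcal I\,(1-o(1)),\qquad\|a\|_2^2\le Cn_b\min(\delta,1)^2\le C\mathcal I .$$

**(iii) Moments.** Let $v'=v(1+1/n)$ for a peak and $v'=v$ for a trough, and put $Y=u/\sqrt{v'}$. The mean of $|\hat Y_j|^2$ is the average of $H^2f/v'$ under the Fejér kernel centered at $\omega_j$. That kernel is bounded by $N$ and has mass $O(n_b^{-1/2})$ beyond distance $2\pi\sqrt{n_b}/N$.

For a peak, it follows that $E|\hat Y_j|^2\ge\theta_j(1-Cn_b^{-1/2})$ whenever $\gamma_j>0$. Since $a_j\theta_j=\gamma_j$,
$$EQ_\theta(Y)-\sum_j\log\theta_j\ge\sum_jD(\theta_j)-C\zeta .$$

For a trough, (6) and the bound on $N\kappa^2\sigma^2$ give $E|\hat Y_j|^2\le\theta_j+Cn_b^{-1/2}$ whenever $\gamma_j>0$. Hence $EQ_\theta(Y)\le\sum_j\gamma_j+C\zeta$. The same kernel bound gives $\operatorname{tr}M(I-\Gamma)\le C\zeta$.

For $X\succeq X'\succeq0$ we have $\log\det(I+X)-\log\det(I+X')\le\operatorname{tr}(X-X')$. Apply this to $X=2M$ and $X'=2M^{1/2}\Gamma M^{1/2}$, noting that $\frac12\log\det(I+2M)=-\sum_j\log\theta_j$. We obtain
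$$\tfrac12\log\det(I+2M\Gamma)-EQ_\theta(Y)\ge\sum_jD(\theta_j)-C\zeta .$$

In both cases $\operatorname{Var}Q_\theta(Y)\le C(1+\delta)^2\|a\|_2^2\le C\zeta^2$. By (A2) with $c=O(d^2)$, $q_\theta(Y)=Q_\theta(Y)$ with probability tending to one.

**(iv) Breaks.** The zone has width $O(\mu/d)$ and $\delta\le d^2$, so $s^2=O(v\mu d)$. By (A4), $T=O_p(d^4\sqrt{v\mu})$, and hence $\Lambda=O_p(Kd^8\sqrt{v/\mu})$. Also $\tau_\theta=O(d^2\sqrt{\mathcal I/n})$. By (7),
$$\tau_\theta\Lambda/\sqrt v=O_p\big(Kd^{10}\sqrt{\mathcal I/(n\mu)}\big)=O_p(\mathcal I/d).$$

Combining these bounds with (A1) and (A3), inequality (2) or (3) holds at $v'$ with margin at least
$$\mathcal I(1-o_p(1))-\log(\mu/b)-o(\log n).$$
Since $0\le\log(\mu/b)\le\log n$ for large $n$, condition (7) makes this positive with probability tending to one.

For a trough this gives $V_Z\le v$. For a peak it gives $P_Z\ge v'-N\kappa^2\hat\sigma^2>v$, because $N\kappa^2\hat\sigma^2=o_p(v/n)$ by (A4). The last assertion follows because zones have relative width $O(1/d)$. ∎

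### Proof of Theorem 3

Let $\Sigma$ be the $n\times n$ covariance matrix of a positive bounded spectrum $f$. Each eigenvalue is an average of $f$ weighted by the squared modulus of the Fourier transform of its unit eigenvector. These weights sum to $n$ at every frequency. Jensen's inequality gives
$$\mathrm{KL}\big(N(0,\Sigma)\,\|\,N(0,I)\big)=\tfrac12\operatorname{tr}D(\Sigma)\le\frac n{4\pi}\int_{-\pi}^{\pi} D(f),\qquad \operatorname{tr}(\Sigma-I)^2\le\frac n{2\pi}\int_{-\pi}^{\pi}(f-1)^2. \tag{A8}$$

First consider one feature alone and drop the index $i$. Since $\mathcal I\ge0$, we have $\mu/b\ge n^\varepsilon$. Place the feature at one of $S=\lfloor\eta(\mu/b)n^{-\varepsilon/2}\rfloor$ positions in $[\mu,(1+\eta)\mu]$, spaced $bn^{\varepsilon/2}$ apart. For large $n$, $\log S\ge\mathcal I+(\varepsilon/3)\log n$.

Let $I+A_j$ be the covariance for position $j$, and $\mathcal L_j$ the likelihood ratio against white noise. Write $E_0$ for expectation under white noise.

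Under alternative $j$, (A8) shows that $\log\mathcal L_j$ has mean at most $\mathcal I$ and variance $\frac12\operatorname{tr}A_j^2\le\zeta^2$. By (A7) and $\mathcal I\le\log n$, we have $\zeta=o(\log n)$. So
$$\tilde{\mathcal L}_j=\mathcal L_j\mathbf 1\{\log\mathcal L_j\le\mathcal I+(\varepsilon/6)\log n\}$$
satisfies $E_0\tilde{\mathcal L}_j\to1$ uniformly in $j$, and $E_0\tilde{\mathcal L}_j^2\le e^{\mathcal I}n^{\varepsilon/6}=o(S)$.

For $j\ne k$, the frequency supports of $A_j$ and $A_k$ are at least $bn^{\varepsilon/2}/2$ apart on the circle. Using $|\sum_{t\le n}e^{ity}|\le\pi/|y|$ for $|y|\le\pi$, we get
$$0\le\operatorname{tr}(A_jA_k)\le C\delta^2n^{-\varepsilon}\to0 .$$
The two matrices are semidefinite of the same sign, so $A_jA_k$ has nonnegative eigenvalues. Hence $\det(I-y^2A_jA_k)\ge1-o(1)$ for $y\in[0,1]$.

The matrix $(I+yA_j)^{-1}+(I+yA_k)^{-1}-I$ is therefore nonsingular along this path, and by continuity it is positive definite at $y=1$. Gaussian integration gives
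$$E_0\mathcal L_j\mathcal L_k=\det(I-A_jA_k)^{-1/2}\le1+o(1).$$

It follows that $S^{-1}\sum_j\tilde{\mathcal L}_j\to1$ in mean square, and that $S^{-1}\sum_j\mathcal L_j\to1$ in mean. The uniform mixture over positions thus approaches white noise in total variation.

Finally, draw both positions independently. The series is then a draw from the trough mixture plus an independent Gaussian component with the randomly placed peak as its spectrum. Adding an independent component cannot increase total variation. We may therefore replace the trough mixture by white noise at a cost $o(1)$, and then apply the result for the peak. The average power is at most $\alpha+o(1)$. ∎

### Proof of Theorem 4

Write $\mu=\mu_2$ in part (a). Divide the dates into at most $n\mu+1$ blocks of length at most $\lceil1/\mu\rceil$. Let $\Pi$ be the orthogonal projection onto sequences that are polynomials of degree less than $d$ on each block.

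For $|\omega|\le2\mu$, Taylor's formula gives
$$\|(I-\Pi)(e^{it\omega})_{t\le n}\|_2\le\sqrt n\,2^d/d!\,.$$
In both parts, $f-1$ is supported on $|\omega|\le2\mu$ and bounded by $(\log n)^2$. The covariance $I+A$ of the alternative $x$ therefore satisfies
$$\|A-\Pi A\Pi\|_F\le2n(\log n)^2\,2^d/d!\to0 .$$
Also $I+A\succeq\eta I$. So $x$ is within $o(1)$ in total variation of
$$x'=\Pi x+(I-\Pi)\xi'\sim N(0,I+\Pi A\Pi),$$
where $\xi'$ is independent standard white noise.

**(a)** For standard white noise $\xi$, the law of $\Pi\xi$ is a product over blocks. By (A8), the divergence of the law of $\Pi x$ from it is at most $\mathcal I_1+\mathcal I_2$. Marton's inequality gives a coupling, independent of $\xi'$, in which the two differ on $o_p(K)$ blocks.

Put $z=\Pi\xi+(I-\Pi)\xi'$ and $g=\Pi x-\Pi\xi$. Then $z$ is standard white noise, $g+z=x'$, and $g$ has at most two breaks per differing block. Replace $g$ by zero if it has more than $K$ breaks, an event of probability $o(1)$. This produces a null law within $o(1)$ of the alternative.

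**(b)** Here $x'$ has the law of $\xi+\Pi y$, where $y$ is an independent stationary Gaussian series with spectrum $f-1$. Note that $E\|y\|_2^2=O((\log n)^2)$.

Choose an orthonormal basis $(e_i)$ of the range of $\Pi$, with each $e_i$ supported on one block. It has at most $\min\{n,d(n\mu+1)\}$ elements. Put $y_i^\circ=e_i'y$ and $s_0=(\log n)^{-2}$. Each $y_i^\circ$ has variance $O((\log n)^2/(n\mu))$, so $\max_i|y_i^\circ|\le s_0$ with probability tending to one.

On that event we use Maurey's sampling argument. Given $y$, independently set $\chi_i=s_0\operatorname{sign}(y_i^\circ)$ with probability $|y_i^\circ|/s_0$, and $\chi_i=0$ otherwise. Let $g=\sum_i\chi_ie_i$. Its conditional expected number of breaks is at most
$$2s_0^{-1}\sqrt{d(n\mu+1)}\,\|y\|_2=o_p(K).$$

Given $y$, $\chi_i$ has mean $y_i^\circ$ and variance at most $s_0|y_i^\circ|$. Let $\chi_i'$ be a conditionally independent copy, and use $e^t\le1+t+t^2$ for $|t|\le1$. The conditional chi-squared divergence of $\xi+g$ from $\xi+\Pi y$ is
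$$\prod_iE\,e^{(\chi_i-y_i^\circ)(\chi_i'-y_i^\circ)}-1\le\exp(s_0^2\|y\|_2^2)-1\to_p0 .$$
Since $g$ is independent of $\xi$, the alternative is within $o(1)$ of a mixture of null laws with nonrandom drifts. ∎

### Proof of Theorem 5

The gain $\widehat W$ vanishes unless the test rejects, so (a) follows from Theorem 1.

For (b), let $\mathcal E$ be the event that (4) and (A3) hold in all zones. Its probability is at least $1-\alpha\to1$. On $\mathcal E$, for large $n$, $\widehat W=0$ on $(0,\omega_0/2]$.

**(i) The gain.** Fix $\omega\in(0,\pi)$ and let $k$ satisfy $\omega\in(\nu_{k+1},\nu_k]$. Apply Theorem 2 with $\mu=\nu_k$, $b=\mu/(\log n)^2$, $\psi\equiv1$ and a small fixed $\delta$. Use the level $f(\omega)/(1+2\delta)$ for a peak and $f(\omega)/(1-2\delta)$ for a trough. Here $\mathcal I\asymp n/(\log n)^2$ and $\sigma^2=O(4^d)$, so (5)–(7) hold for a small $\eta$.

Together with (4), this shows that $P_{Z_k}$ and $V_{Z_k}$ converge in probability to $f(\omega)$.

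On $\mathcal E$, $\min_{Z\prec Z_k}V_Z\ge f_*(\omega)$. For each fixed $\omega'<\omega$, this minimum is at most $f(\omega')+o_p(1)$. Hence $\widehat W(\omega)\to_pW(\omega)$.

Both gains lie in $[0,1]$, $W$ is uniformly continuous, and $\widehat W$ has $O(d^2)$ steps. Bounded convergence gives
$$N^{-1}\sum_j|\widehat W(\omega_j)-W(\omega_j)|^4\to_p0 . \tag{A9}$$

**(ii) The cycle.** Only the $O(d)$ zones with $\nu_k\ge\omega_0/2$ contribute. In these zones $s^2=O(1/d)$ and $\ell=O(d^4)$. By (A4) with $C=d$, all of them have $T=O(d^4)$ with probability tending to one. By (A3), the sum of $\|\tilde w-u\|_2^2$ over these zones is $O_p(Kd^{13})=o_p(N)$. By Parseval's identity, we may replace each $\tilde w$ by $u$ in the definition of $\tilde c$.

By (A5), the Fourier coefficients $\hat u_j$ have bounded fourth moments. So (A9) and the Cauchy–Schwarz inequality allow us to replace $\widehat W$ by $W$.

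For $\omega_j\in(\nu_{k+1},\nu_k]$ with $\omega_j\ge\omega_0/2$, the remaining mean squared error of the $j$th coefficient is the Fejér average at $\omega_j$ of
$$|W(\omega_j)H_k(\omega)-W(\omega)|^2f(\omega).$$
This function tends to zero uniformly within distance $n^{-1/2}$ of $\omega_j$, a range that lies in the core. The kernel has mass $o(1)$ beyond that distance. Moreover, $W^2f$ is bounded, $H_k^2f$ is bounded on $\pm Z_k$, and the part of $H_k^2f$ off $\pm Z_k$ contributes $O(N\kappa^2\sigma^2)$. The average therefore tends to zero uniformly.

For $0\le\omega_j<\omega_0/2$, the coefficient of $c^*$ tends to zero uniformly in mean square, because $W=0$ on $(0,\omega_0]$. The frequencies above $\nu_3$ form a fraction $O(1/d)$ of the total, and their coefficients have bounded mean square. Parseval's identity completes the proof. ∎
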